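\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bM}{\mathbf M}
\newcommand{\pc}{\mathrm{PC}}
\newcommand{\ub}{\mathrm{UB}}
\newcommand{\slb}{\mathit{s}\mathrm{LB}}
\newcommand{\ilb}{\mathit{i}\mathrm{LB}}
\newcommand{\wlb}{\mathit{w}\mathrm{LB}}
\newcommand{\setto}{\leftarrow}
\newcommand{\half}{\tfrac12}

\title{Process Tracing without Cross-World Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A binary exposure $X$ acts on a binary outcome $Y$ through a chain of binary mediators with known transition probabilities. Dawid, Humphreys and Musio bounded the probability of causation for every pattern of data on the mediators, and showed that positive data can only raise the lower bound. They take the potential outcomes at different steps to be mutually independent, which experiments cannot in general confirm. We ask what remains if we assume only the independence that experiments can confirm. We describe the whole identified set, in terms of fractional matchings of a hypercube, and deduce sharp bounds in closed form for every chain and every pattern of data. All upper bounds survive, as do all cases of identification. In the lower bound, however, a product $\prod(1-\eta_r)$ becomes $\max\{0,1-\sum\eta_r\}$. Positive data can now reduce the lower bound, and for symmetric steps they never raise it. They can reduce it to $0$ exactly when the average causal effect is below an explicit threshold, which is $e^{-2}$ in the symmetric case. We also determine, up to constant factors, how many steps must be independent across worlds at a time for the lower bound to stay positive.
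\end{abstract}

\section{Introduction}

Finding that every link in a causal chain behaved as expected can weaken the case for causation, unless we make an assumption that no experiment can confirm.

Consider a clinic that sends out reminders at random. A reminder raises the chance that a patient attends from $1/3$ to $2/3$, attendance raises the chance of recovery from $1/3$ to $2/3$, and the reminder acts in no other way. Bea was reminded and recovered. Did she recover because of the reminder? The standard bounds (Tian and Pearl 2000) put the probability at $1/5$ or more. We then learn that she attended. By the results of Dawid, Humphreys and Musio (2019), henceforth DHM, the lower bound rises to $1/4$.

Now imagine a population of nine patients. Four attend exactly when reminded; two of these always recover, and two never do. Another four recover exactly when they attend; two of these always attend, and two never do. The ninth attends exactly when she is not reminded, and recovers exactly when she does not attend. Whichever variables we intervene on, this population produces the frequencies of an unconfounded chain with the stated probabilities. Yet the only patient who would owe her recovery to a reminder is the ninth, and she would have stayed at home. In this population Bea's attendance proves that the reminder was \emph{not} the cause.

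The assumption that fails is that a patient's pair of potential responses to the reminder is independent of her pair of potential responses to attendance. Neither pair can be observed in full. The example matters for process tracing (Collier 2011), which treats evidence along a causal pathway as support for a claim about an individual case. It raises the question of this paper: what can such evidence establish if our knowledge of the process is limited to what experiments could verify?

We answer this question for binary chains of any length. A large part of the DHM analysis turns out to need no untestable independence. This includes every upper bound, both bounds when the mediators are unobserved, and every case in which the probability of causation is identified. What changes is the lower bound after positive evidence. In DHM's leading example, a medicine raises the chance of good health from $1/3$ to $2/3$, and positive evidence along a long homogeneous chain lifts the lower bound from $.50$ to $.58$. Under testable assumptions the same evidence reduces it to $.45$. For weaker effects it reduces it to $0$.

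\subsection{Plan of paper}

Bounds from a complete mediator were given by Dawid, Murtas and Musio (2016), and extended to chains by DHM. Later work treats many-valued mediators (Mueller, Li and Pearl 2022), general outcomes (Demuru, Musio and Dawid 2026), and complete records on arbitrary finite graphs (Zhou and Sun 2026). All of it is set in models with independent mechanisms. Xie and Li (2026) instead impose a cross-world conditional independence, and optimise numerically.

The weaker assumption that we use is the single-world, or FFRCISTG, model of Robins (1986); see also Richardson and Robins (2013). The closest precedent for our question is Robins and Richardson (2010), who derived sharp bounds on the pure direct effect in that model. Their problem is different from ours. Under complete mediation there is no direct effect, and the cross-world condition of Pearl (2001) reduces to a single-world one, which our nine patients satisfy. We know of no earlier sharp single-world bounds for the probability of causation along a chain.

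Section~\ref{sec:prelim} sets out the two models. In \S\ref{sec:med} we find the identified set and prove our main result, Theorem~\ref{thm:formula}, with an extension to noisy evidence. Section~\ref{sec:imp} treats extreme bounds, homogeneous processes and data gathering. In \S\ref{sec:comp} we consider assumptions lying between the two models, and we conclude in \S\ref{sec:conc}. Two longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

Let $X\equiv M_0,M_1,\ldots,M_n\equiv Y$ be binary variables, and let $\setto$ denote intervention. For step $i$, define
\[
\alpha_i:=\Pr(M_i=1\mid M_{i-1}\setto0),\qquad \beta_i:=\Pr(M_i=0\mid M_{i-1}\setto1),
\]
\[
\tau_i:=1-\alpha_i-\beta_i,\qquad \rho_i:=\alpha_i-\beta_i .
\]
We write $P_i=P(\tau_i,\rho_i)$ for the transition matrix of this step. The $P_i$ form a \emph{decomposition} of the overall matrix $P=P_1\cdots P_n=P(\tau,\rho)$, and
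\begin{equation}
\label{eq:compose}
\tau=\prod_i\tau_i,\qquad \rho=\sum_i\rho_i\prod_{j>i}\tau_j,\qquad \prod_i(1-|\rho_i|)\le1-|\rho|
\end{equation}
(DHM, \S3). We suppose that the average causal effect $\tau$ is positive, and label the mediators so that every $\tau_i>0$. A step is \emph{degenerate} if $|\rho_i|=1-\tau_i$, and \emph{symmetric} if $\rho_i=0$. We write $z_+$ for $\max\{z,0\}$.

\subsection{Potential outcomes and independence}

The \emph{mechanism} of step $i$ is $\bM_i=(M_{i0},M_{i1})$, where $M_{im}$ is the value that $M_i$ takes when $M_{i-1}$ has value $m$. The step is a \emph{copy} if $\bM_i=(0,1)$, a \emph{flip} if $\bM_i=(1,0)$, and \emph{constant} otherwise. By a \emph{law} we mean a joint distribution of $(\bM_1,\ldots,\bM_n)$ with the given $\alpha_i$ and $\beta_i$. Throughout, $X$ is independent of $(\bM_1,\ldots,\bM_n)$, as it is when randomised.

Changing $X$ changes $Y$ exactly when no step is constant. Call this event $C$. The \emph{probability of causation}, $\pc$, is the conditional probability of $C$ given the data on the case. These data include $X$ and $Y$, and are assumed to have positive probability.

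We compare two assumptions.
\begin{description}
\item[Full independence.] The pairs $\bM_1,\ldots,\bM_n$ are mutually independent.
\item[Single-world independence.] For each choice of $m_0,\ldots,m_{n-1}$, the variables $M_{1,m_0},\ldots,M_{n,m_{n-1}}$ are mutually independent.
\end{description}
The second is exactly the experimental content of the first. This is a special case of an observation of Robins and Richardson (2010) about binary variables.

\begin{lemma}
\label{lem:test}
A law is single-world independent if and only if the following holds for all $J\subseteq\{1,\ldots,n\}$ and all $m_0,\ldots,m_n$. When each $M_i$ with $i\notin J$ is set to $m_i$, the probability that $M_i=m_i$ for all $i\in J$ is $\prod_{i\in J}P_i(m_{i-1},m_i)$.
\end{lemma}

\begin{proof}
The event described is $\bigcap_{i\in J}\{M_{i,m_{i-1}}=m_i\}$. So the condition, taken over all $J$, says that the $n$ events $\{M_{i,m_{i-1}}=m_i\}$ are mutually independent. For binary variables this is the same as independence of the variables.
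\end{proof}

In particular, $M_0,\ldots,M_n$ form the same Markov chain under every single-world independent law. Such laws also agree in experiments that record each variable before resetting it, even adaptively, since these still read only one potential outcome per step.

\subsection{Bounds under full independence}

Suppose we observe $M_{i_0},\ldots,M_{i_{k+1}}$, where $0=i_0<i_1<\cdots<i_{k+1}=n$, so that $k$ mediators are observed. We call the data \emph{concordant} if all the observed values are equal, and \emph{positive} if they all equal $1$.

For $r=0,\ldots,k$, \emph{segment} $r$ consists of the steps $i$ with $i_r<i\le i_{r+1}$. Let $\pi_r$ be the conditional probability of the value observed at its end, given the value observed at its start. Taking products over the steps of the segment, define
\[
t_r:=\prod\tau_i,\qquad s_r:=\prod(1-|\rho_i|),\qquad U_r:=\half(s_r\pm t_r),\qquad V_r:=s_r-U_r,
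\]
with the plus sign if the two observed values agree and the minus sign otherwise. For concordant data we also define
\begin{equation}
\label{eq:eta}
\eta_r:=\frac{V_r}{U_r}=\tanh\theta_r,\qquad\text{where }\theta_r:=\half\log\frac{s_r}{t_r}.
\end{equation}
The quantity $\theta_r\ge0$ adds when segments are joined. It vanishes exactly when every step of the segment is degenerate.

In this notation the bounds of DHM (Theorem~4 and the recipe following it) are
\begin{equation}
\label{eq:dhm}
\ub:=\prod_{r=0}^k\frac{U_r}{\pi_r},\qquad \ilb:=\ub\times\prod_{r=0}^k(1-\eta_r)
\end{equation}
(prefix ``$i$'' for ``independent''), except that $\ilb=0$ if the data are not concordant. For $k=0$ and $X=Y=1$ the lower bound is the simple bound $\slb=2\tau/(1+\tau+\rho)$.

\section{Single-world bounds from mediation}
\label{sec:med}

\subsection{The identified set}

For $d\in\{0,1\}^n$, let $p(d)$ be the probability that step $i$ is a copy whenever $d_i=0$ and a flip whenever $d_i=1$. These $2^n$ events partition $C$. On the event indexed by $d$, the actual sequence $M_0,\ldots,M_n$ changes value at precisely those steps with $d_i=1$. So the vector $p$ determines $\pc$ for every pattern of data.

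The largest possible probabilities of a copy and of a flip at step $i$ are
\[
u_i:=1-\max\{\alpha_i,\beta_i\},\qquad v_i:=\min\{\alpha_i,\beta_i\}.
\]
They satisfy $u_i-v_i=\tau_i$ and $u_i+v_i=1-|\rho_i|$. Define a measure on $\{0,1\}^n$ by
\[
\mu(d):=\prod_{i:\,d_i=0}u_i\prod_{i:\,d_i=1}v_i .
\]
We regard $\{0,1\}^n$ as a graph, the hypercube, in which two vertices are joined when they differ in one coordinate. A \emph{fractional matching} is an assignment of weights $f(e)\ge0$ to the edges for which the \emph{load} $\sum_{e\ni d}f(e)$ at each vertex $d$ is at most $\mu(d)$.

\begin{theorem}
\label{thm:set}
A vector $p$ arises from a single-world independent law if and only if there is a fractional matching $f$ with
\begin{equation}
\label{eq:match}
p(d)=\mu(d)-\sum_{e\ni d}f(e)\qquad\text{for all }d.
\end{equation}
\end{theorem}

\begin{proof}
Take a single-world independent law, and define indicators
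\[
\bigl(F_i(0),F_i(1)\bigr):=
\begin{cases}
(1-M_{i0},\,1-M_{i1})&(\rho_i\ge0)\\
(M_{i1},\,M_{i0})&(\rho_i<0).
\end{cases}
\]
Each depends on just one potential outcome, and their means are $u_i$ and $v_i$. Hence the random set $Q:=\{d:F_i(d_i)=1\text{ for all }i\}$ satisfies $\Pr(d\in Q)=\mu(d)$.

The pair $(F_i(0),F_i(1))$ equals $(1,0)$ for a copy, $(0,1)$ for a flip, and $(0,0)$ or $(1,1)$ for a constant step. So $\Pr(Q=\{d\})=p(d)$. If $Q$ is not a single vertex, it is either empty or a subcube of positive dimension. In the latter case, partition it into edges parallel to its first free coordinate. Let $f(e)$ be the probability that $e$ belongs to this partition. Then $\mu(d)=p(d)+\sum_{e\ni d}f(e)$, as required.

Conversely, let $f$ be a fractional matching. Start from the fully independent law in which step $i$ is a copy with probability $u_i$, a flip with probability $v_i$, equal to $(1,1)$ with probability $\alpha_i-v_i$, and equal to $(0,0)$ with probability $\beta_i-v_i$. This law has $p=\mu$.

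An edge $e$ in direction $i$ represents two configurations of the mechanisms, which agree except that one has a copy at step $i$ and the other a flip. Remove mass $f(e)$ from each. Add mass $f(e)$ to each of the two configurations that have $(0,0)$ or $(1,1)$ at step $i$ instead. Whichever potential outcome we read at step $i$, the old pair of configurations supplies one $0$ and one $1$, and so does the new pair. The distribution of $(M_{1,m_0},\ldots,M_{n,m_{n-1}})$ is therefore unchanged, for every choice of the $m_j$. Carry out this operation for all edges. The load constraints keep every mass non-negative, and the resulting law satisfies \eqref{eq:match}.
\end{proof}

\subsection{Bounds for any pattern of data}

To find the best matching we need an elementary fact about parity.

\begin{lemma}
\label{lem:parity}
Let $D=(D_1,\ldots,D_\ell)$ have independent binary coordinates, and suppose that both parities of $\sum D_i$ have positive probability. There are random vectors $A$ and $B$, distributed as $D$ given even and odd parity respectively, which always differ in exactly one coordinate.
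\end{lemma}

\begin{proof}
The case $\ell=1$ is clear. For $\ell>1$, draw $A_1$ and $B_1$ independently from their required marginal distributions. Given these values, the rest of $A$ must be distributed as $(D_2,\ldots,D_\ell)$ given parity $A_1$, and the rest of $B$ as $(D_2,\ldots,D_\ell)$ given parity $1-B_1$. Both conditioning events have positive probability. If $A_1\ne B_1$ they are the same event, and we take the remaining coordinates of $A$ and $B$ to be equal. If $A_1=B_1$ they are complementary, and we use induction.
\end{proof}

\begin{theorem}
\label{thm:formula}
Under single-world independence, the set of possible values of $\pc$ is the interval $[\wlb,\ub]$ (prefix ``$w$'' for ``one world''). Here $\ub$ is as in \eqref{eq:dhm}, and
\begin{equation}
\label{eq:main}
\wlb=\ub\times\Bigl(1-\sum_{r=0}^k\eta_r\Bigr)_+
\end{equation}
for concordant data, while $\wlb=0$ otherwise.
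\end{theorem}

\begin{proof}
Let $E$ be the set of vertices $d$ whose sum is even over each segment with equal observed ends, and odd over each other segment. Then $\pc=p(E)/\prod_r\pi_r$. The possible vectors $p$ form a convex set, so it is enough to find the extreme values of $p(E)$.

The measure $\mu$ is a product of measures $\mu_r$, one for each segment. Expanding $\prod(u_i+v_i)=s_r$ and $\prod(u_i-v_i)=t_r$ shows that $\mu_r$ gives mass $U_r$ to the required parity and $V_r$ to the other. So $\mu(E)=\prod_rU_r$. By Theorem~\ref{thm:set} this is the maximum of $p(E)$, attained at $f=0$.

If the data are not concordant, the fully independent law with no flips gives $p(E)=0$. Suppose then that they are concordant. Let $E_r$ be the set of vertices that are odd on segment $r$ and even on all the others, so that $\mu(E_r)=\eta_r\mu(E)$. An edge with one end in $E$ has its other end in some $E_r$. The total load on $E$ is therefore at most $\sum_r\mu(E_r)$, and
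\begin{equation}
\label{eq:hall}
p(E)\ge\mu(E)\Bigl(1-\sum_r\eta_r\Bigr)_+ .
\end{equation}

To attain this value, choose $y_r\in[0,\eta_r]$ with $\sum y_r=\min\{1,\sum\eta_r\}$. For each $r$ with $y_r>0$, construct a random edge as follows. On segment $r$, apply Lemma~\ref{lem:parity} to $\mu_r/s_r$. On each other segment $j$, give both ends the same value, drawn independently from $\mu_j$ conditioned on even parity. The two ends of this edge have distributions $\mu(\cdot\mid E)$ and $\mu(\cdot\mid E_r)$.

Let $g_r$ be the distribution of the edge, and put $f=\mu(E)\sum_ry_rg_r$. The load at $d\in E$ is $\mu(d)\sum_ry_r$. The load at $d\in E_r$ is $\mu(d)y_r/\eta_r$ if $y_r>0$, and all other loads vanish. So $f$ is a fractional matching, and it gives equality in \eqref{eq:hall}.
\end{proof}

Formula \eqref{eq:main} has the form of Bonferroni's inequality. Its sharpness says that, relative to the upper bound, the ways in which causation can fail in different segments may be mutually exclusive, however independent the segments look in every experiment.

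\subsection{Special cases}

Comparing \eqref{eq:main} with \eqref{eq:dhm} gives the following.

\begin{cor}
\label{cor:same}
For concordant data, $\wlb=\ilb$ if at most one segment contains a non-degenerate step, and $\wlb<\ilb$ otherwise. For any data, $\pc$ is identified under single-world independence if and only if it is identified under full independence.
\end{cor}

\begin{proof}
For numbers $\eta_r\in[0,1)$ we have $(1-\sum\eta_r)_+\le\prod(1-\eta_r)$, with equality exactly when at most one $\eta_r$ is positive. In either model, identification holds exactly when $\ub=0$, or the data are concordant and every $\eta_r=0$.
\end{proof}

In particular the two models agree when no mediator is observed. With positive data on a single mediator,
\begin{equation}
\label{eq:one}
\ilb=\frac{\tau}{\pi_0\pi_1},\qquad \wlb=\frac{(\tau-V_0V_1)_+}{\pi_0\pi_1}.
\end{equation}
For Bea we have $\tau=1/9$ and $V_0=V_1=1/3$, so that $\wlb=0$.

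\subsection{Bounds from noisy evidence}

In practice we may have only fallible reports on the mediators, or a summary such as the number that were positive. Consider any evidence whose probability, given $X$ and the mechanisms, depends only on the actual sequence $M_0,\ldots,M_n$. We include the value of $Y$ in the evidence. Let $w(d)$ be its probability when the sequence starts at the observed $x$ and changes value at the steps with $d_i=1$. Then
\[
\pc=\frac{\sum_dw(d)p(d)}{\Pr(\text{evidence}\mid X=x)},
\]
and the denominator is known. Write $N(A)$ for the set of vertices adjacent to some member of $A$, and define the \emph{deficiency} of a set $E$ by
\[
\Delta(E):=\max_{A\subseteq E}\{\mu(A)-\mu(N(A))\}.
\]

\begin{theorem}
\label{thm:noisy}
Under single-world independence, the sharp bounds on the numerator of $\pc$ are
\[
\int_0^\infty\Delta(\{w>z\})\,dz\ \le\ \sum_dw(d)p(d)\ \le\ \sum_dw(d)\mu(d).
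\]
\end{theorem}

\begin{proof}
The upper bound is immediate from Theorem~\ref{thm:set}. The lower bound is a weighted version of the deficiency form of Hall's theorem (Ore 1955). The load on $A$ cannot exceed the load on $N(A)$, so $p(A)\ge\mu(A)-\mu(N(A))$. Hence $p(\{w>z\})\ge\Delta(\{w>z\})$, and integration proves validity.

For sharpness, apply linear programming duality to \eqref{eq:match}. The minimum of $\sum wp$ equals $\sum\phi\mu$ for some function $\phi\le w$ satisfying $\phi(d)+\phi(d')\le0$ on every edge $\{d,d'\}$. The set $\{\phi>z\}$ is contained in $\{w>z\}$, and all its neighbours lie in $\{\phi<-z\}$. Thus
\[
\sum_d\phi(d)\mu(d)=\int_0^\infty\bigl\{\mu(\phi>z)-\mu(\phi<-z)\bigr\}\,dz\le\int_0^\infty\Delta(\{w>z\})\,dz .\qedhere
\]
\end{proof}

Since $p=\mu$ arises from a fully independent law, the two models give the same upper bound for all evidence of this kind.

\section{Implications}
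\label{sec:imp}

We return to exact observations. Throughout this section $X=Y=1$ and $|\rho|<1-\tau$.

\subsection{Largest and smallest lower bounds}

DHM (Theorem~5) tabulate twelve extreme values over all decompositions of $P$: the largest and smallest upper and lower bounds, under no evidence, positive evidence and mixed evidence. Each is attained in at most two steps. By Theorem~\ref{thm:formula}, only the two lower bounds under positive evidence can change. For these DHM find a smallest value of $\slb$, and a largest value of $\half(1+\tau-\rho)$, attained by two degenerate steps. Corollary~\ref{cor:same} shows that the largest value is unaffected. The smallest behaves quite differently.

\begin{theorem}
\label{thm:extreme}
Let $\Theta:=\half\log\{(1-|\rho|)/\tau\}$.
\begin{enumerate}
\item[(i)] Let $k\ge1$. There is a decomposition of $P$ for which positive data on $k$ mediators give $\wlb=0$ if and only if
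\[
\tau\le(1-|\rho|)\Bigl(\frac{k}{k+2}\Bigr)^{k+1}.
\]
This holds for some $k$ if and only if $\tau<(1-|\rho|)\,e^{-2}$.
\item[(ii)] For every decomposition and all positive data,
\[
\wlb>1-\half\log\frac{1+\rho}{\tau}.
\]
\item[(iii)] For $\rho\le0$, the infimum of $\wlb$ over all decompositions and positive data is $(1-\Theta)_+$. If $\Theta\le1$, no finite chain attains it.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:extreme}.
\end{proof}

The factor in (i) is $1/9$ for one mediator and $1/8$ for two, and increases to $e^{-2}=.135$. Bea's case lies exactly on the first threshold. For $\rho>0$ and $\Theta<1$ we have not determined the exact infimum.

\subsection{Homogeneous transitions}

Suppose that all $n$ steps have the same matrix $P(\tau',\rho')$, and let $\sigma:=\rho/(1-\tau)$. By \eqref{eq:compose}, $\tau'=\tau^{1/n}$ and $\rho'=\sigma(1-\tau')$. With every mediator observed at $1$, DHM (Theorem~7) show that $\ub\to\min\{1,\tau^\sigma\}$ and $\ilb\to\tau^{(1+\sigma)/2}$ as $n\to\infty$.

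\begin{cor}
\label{cor:hom}
For a homogeneous process with every mediator observed at $1$,
\[
\lim_{n\to\infty}\wlb=\min\{1,\tau^\sigma\}\times\Bigl(1-\half(1-|\sigma|)\log\frac1\tau\Bigr)_+ .
\]
\end{cor}

\begin{proof}
Each step has $\theta=\half\log\{(1-|\rho'|)/\tau'\}=(1-|\sigma|)\log(1/\tau)/(2n)+O(n^{-2})$. So $\sum\eta_r=n\tanh\theta\to\half(1-|\sigma|)\log(1/\tau)$.
\end{proof}

For $\tau=1/3$ and $\rho=0$ the limit is $1-\half\log3=.45$, the value quoted in the introduction.

\subsection{Implications for data gathering}

Positive evidence can still help. Compare \eqref{eq:one} with $\slb=\tau/\Pr(Y=1\mid X=1)$. Finding a single mediator $M$ at $1$ raises the lower bound if and only if
\begin{equation}
\label{eq:help}
\Pr(M=0\mid X=1,Y=1)>V_0V_1/\tau .
\end{equation}
The test must therefore have had a large enough chance of coming out the other way. For symmetric steps no test is good enough.

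\begin{cor}
\label{cor:sym}
Suppose that every step is symmetric and non-degenerate.
\begin{enumerate}
\item[(i)] While $\wlb$ is positive, observing any further mediator strictly reduces it, whatever value is found.
\item[(ii)] If the process is homogeneous, $n$ is even, and just one mediator is observed and found at $1$, then $\wlb$ is smallest when that mediator is the central one.
\end{enumerate}
\end{cor}

\begin{proof}
Here $s_r=1$ and $U_r=\pi_r$, so $\ub=1$ for all data. A negative finding gives $\wlb=0$, while positive data give $\wlb=(1-\sum\tanh\theta_r)_+$. A new observation splits some $\theta_r$ into two positive parts. Both claims now follow because $\tanh$ is strictly concave on $[0,\infty)$ and vanishes at $0$.
\end{proof}

If $\sum\eta_r\ge1$ when all mediators are observed at $1$, then every complete record turns the interval $[\slb,1]$ into $[0,1]$. This is a form of dilation (Seidenfeld and Wasserman 1993).

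Under full independence, DHM show that the central mediator is the \emph{best} one to observe. They illustrate this with a row of 121 dominoes, for which $\tau'=.99$ and $\rho'=0$. Finding that the middle domino has fallen lifts their lower bound just past $1/2$, which they take as the standard for conviction. Table~\ref{tab:domino} shows that this conviction depends on full independence.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
\hline
Intermediate dominoes seen to have fallen & None & Central & All\\ \hline
Full independence, $\ilb$ & .46 & .50 & .55\\
Single-world independence, $\wlb$ & .46 & .41 & .40\\ \hline
\end{tabular}
\caption{Sharp lower bounds on the probability that the first domino brought down the last.}
\label{tab:domino}
\end{table}

\section{Comparisons with other bounds}
\label{sec:comp}

We next ask how much must be added to single-world independence to recover the value of positive evidence, and whether our conclusions extend beyond binary variables.

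\paragraph{Limited cross-world independence}
Say that a law is \emph{independent of order $q$} if, for every set $K$ of at most $q$ steps and every choice of $m_0,\ldots,m_{n-1}$, the pairs $\bM_i$ ($i\in K$) and the variables $M_{j,m_{j-1}}$ ($j\notin K$) are mutually independent. Order $0$ is single-world independence, and order $n$ is full independence.

\begin{theorem}
\label{thm:order}
Suppose that every variable is observed at $1$, and let $S:=\sum_{i=1}^nv_i/u_i$, which is the sum appearing in \eqref{eq:main}.
\begin{enumerate}
\item[(i)] If $3q+2\le S$, some law independent of order $q$ has $\pc=0$.
\item[(ii)] If $q\ge1$, every law independent of order $q$ has $\pc\ge\ilb-\ub\times S^q/q!$.
\item[(iii)] If $q\ge\max\{1,4S\}$, the sharp lower bound on $\pc$ over such laws is positive.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

The least order that secures a positive lower bound thus lies between $(S-2)/3$ and $4S+1$. We do not claim that these constants are best possible. For long homogeneous chains $S$ approaches $\half(1-|\sigma|)\log(1/\tau)$, so no fixed order suffices for all processes. On the other hand $S\le\Theta$ for every chain, by \eqref{eq:compose} and \eqref{eq:eta}. An order logarithmic in $1/\tau$ therefore suffices, however many mediators there are.

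\paragraph{Monotonicity}
Suppose we know that certain steps are never flips. Then Theorems~\ref{thm:set}--\ref{thm:noisy} hold with $u_i=\tau_i$ and $v_i=0$ at those steps, and so with $\tau_i$ in place of $1-|\rho_i|$ in $s_r$.

To see this, take $F_i(0)=M_{i1}-M_{i0}$ and $F_i(1)=0$ at such a step. These are still indicators, and expanding the product $\prod F_i(d_i)$ shows that its mean is still $\mu(d)$. For the converse, start from the law without flips at those steps. No edge in their directions can carry weight, so the construction introduces no flips there.

Monotonicity in all segments but one therefore makes full independence unnecessary.

\paragraph{Mediators with more than two values}
The survival of the upper bound is special to binary mediators. Let $W$ and $Z$ be independent fair bits, fix $c\in\{0,1\}$, and write $\oplus$ for addition modulo $2$. Let a mediator $M\in\{0,1,2\}$ equal $2Z$ under $X\setto1$, and $W\oplus Z\oplus c$ under $X\setto0$. Let $Y$ equal $W\oplus m$ under $M\setto m$ for $m=0,1$, and equal $1$ under $M\setto2$. Each potential value of $M$ is independent of each potential value of $Y$, and the transition probabilities do not depend on $c$.

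Suppose we observe $X=1$, $M=2$, $Y=1$. Then $Z=1$, so under $X\setto0$ the outcome would have been $1\oplus c$. Thus $\pc=c$, and mixing the two laws gives every value in $[0,1]$. With the same transition probabilities, full independence identifies $\pc$ at $1/2$.

\section{Conclusion}
\label{sec:conc}

Our results suggest the following guidance for those who use evidence on binary mediators to attribute an outcome to a cause.

\begin{enumerate}
\item An argument against causation, based on an upper bound, needs no independence beyond what experiments can verify. The same is true of the bounds obtained from knowledge of the process when its mediators are unobserved.
\item An argument for causation, based on positive evidence, generally gains from untestable independence. The gap between \eqref{eq:dhm} and \eqref{eq:main} measures that gain exactly. The laws that attain \eqref{eq:main} are finely balanced, and an investigator may judge them implausible, but no experiment on the chain can support that judgement.
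\item Evidence on a necessary condition for a sufficient condition keeps its full force, since both steps are degenerate. A long series of slightly unreliable links is much more exposed, and observing it can be worse for the claimant than not looking. Condition \eqref{eq:help} says when a single observation can help.
\item With three or more values for a mediator, even identification can rest entirely on cross-world independence. A general formula for that case remains to be found.
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:extreme}}
\label{app:extreme}

\paragraph{Part (i).}
For positive data $\ub>0$, so $\wlb=0$ exactly when $\sum\tanh\theta_r\ge1$. By \eqref{eq:compose}, $\sum\theta_r\le\Theta$. Since $\tanh$ is increasing and concave,
\begin{equation}
\label{eq:jensen}
\sum_{r=0}^k\tanh\theta_r\le(k+1)\tanh\frac{\Theta}{k+1}.
\end{equation}
Put $t=e^{-2\Theta/(k+1)}$. Equality holds for the decomposition
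\begin{equation}
\label{eq:worst}
P_1=\cdots=P_k=P(t,0),\qquad P_{k+1}=P\bigl((1-|\rho|)t,\ \rho\bigr),
\end{equation}
with all $k$ mediators observed. The right side of \eqref{eq:jensen} equals $(k+1)(1-t)/(1+t)$. This is at least $1$ exactly when $t\le k/(k+2)$, which is the stated condition. It increases strictly to $\Theta$ as $k\to\infty$, and so reaches $1$ for some $k$ exactly when $\Theta>1$.

\paragraph{Part (ii).}
By Lemma~\ref{lem:test}, a single-world independent law remains so when the unobserved mediators are removed and their steps composed. This operation can only reduce $\wlb$, so we may suppose that all mediators are observed.

Define
\[
\lambda_i=\prod_{j>i}\tau_j,\qquad a_i=\alpha_i\lambda_i,\qquad b_i=\beta_i\lambda_i,\qquad c_i=\min\{a_i,b_i\}.
\]
Then $\lambda_0=\tau$ and $\lambda_i=\lambda_{i-1}+a_i+b_i$. Also $\sum a_i=\Pr(Y=1\mid X\setto0)=\half(1-\tau+\rho)>0$. Since $u_i=\tau_i+v_i$ and $1-\beta_i=\tau_i+\alpha_i$, formula \eqref{eq:main} reads
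\begin{equation}
\label{eq:lambda}
\wlb=\prod_{i=1}^n\frac{\lambda_{i-1}+c_i}{\lambda_{i-1}+a_i}\times\Bigl(1-\sum_{i=1}^n\frac{c_i}{\lambda_{i-1}+c_i}\Bigr)_+ .
\end{equation}
Now put
\[
\ell_i=\tau+\sum_{j\le i}(a_j+c_j),\qquad \kappa_i=\tau+2\sum_{j\le i}a_j,
\]
so that $\ell_i\le\lambda_i$, $\ell_i\le\kappa_i$ and $\kappa_n=1+\rho$. Define
\[
R_i=\prod_{j\le i}\frac{\ell_{j-1}+c_j}{\ell_{j-1}+a_j},\qquad
T_i=\sum_{j\le i}\frac{c_j}{\ell_{j-1}+c_j},\qquad L_i=R_i(1-T_i),
\]
with $R_0=L_0=1$ and $T_0=0$. For fixed $a_i$ and $c_i$, the right side of \eqref{eq:lambda} is non-decreasing in each $\lambda_{i-1}$. Hence $\wlb\ge L_n$.

We claim that $R_i\le\ell_i/\kappa_i$. This holds for $i=0$. Assume it for $i-1$, and abbreviate $\ell_{i-1},\kappa_{i-1},a_i,c_i$ to $\ell,\kappa,a,c$. Then
\[
R_i\kappa_i\le\frac{\ell(\kappa+2a)}{\kappa}\cdot\frac{\ell+c}{\ell+a}
\le\frac{(\ell+2a)(\ell+c)}{\ell+a}
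=\ell+a+c-\frac{a(a-c)}{\ell+a}\le\ell_i,
\]
which proves the claim. With the same abbreviations,
\[
L_{i-1}-L_i=R_{i-1}\frac{(1-T_{i-1})(a-c)+c}{\ell+a}
\le\frac{\ell}{\kappa}\cdot\frac{a}{\ell+a}
\le\frac{a}{\kappa+a}
\le\half\log\frac{\kappa_i}{\kappa_{i-1}}.
\]
The last inequality is $z\le\tanh^{-1}z$, and is strict when $a>0$. Summing over $i$ gives $1-L_n<\half\log\{(1+\rho)/\tau\}$.

\paragraph{Part (iii).}
For $\rho\le0$, part (ii) gives $\wlb>1-\Theta$. The decomposition \eqref{eq:worst} then has $\ub=1$, so its lower bound tends to $(1-\Theta)_+$ as $k\to\infty$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:order}}
\label{app:order}

The segments are now single steps, and we write $\eta_i=v_i/u_i<1$. We have
\[
\pc=\Pr(\text{every step is a copy})\Big/\prod_i(1-\beta_i).
\]

\paragraph{Part (i).}
Partition the steps into $q+1$ groups, each with $\sum\eta_i\ge2$. To do so, close each of the first $q$ groups as soon as its sum reaches $2$. Each of these sums is below $3$, so at least $S-3q\ge2$ is left for the last group. For $i$ in group $G$, put $\gamma_i=\eta_i/\sum_{j\in G}\eta_j\le\eta_i/2$.

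Let $B$ be the fully independent law in which step $i$ is a flip with probability $v_i/2$. A copy then has probability $u_i-v_i/2$, and the two constant mechanisms have probabilities $\alpha_i-v_i/2$ and $\beta_i-v_i/2$. So each of the three other mechanisms is at least $\eta_i/2$ times as likely as a copy. Let $b$ be the probability under $B$ that every step is a copy.

Let $\delta_i$ be the signed measure on the mechanisms of step $i$ that gives mass $1$ to the copy and to the flip, and mass $-1$ to each constant mechanism. Its image under reading either potential outcome is zero. Writing $\varepsilon_j$ for unit mass on the copy at step $j$, define
\[
\nu_G=\sum_{i\in G}\gamma_i\,\delta_i\otimes\bigotimes_{j\in G\setminus\{i\}}\varepsilon_j,
\qquad B^*=B-b\bigotimes_G\nu_G .
\]

Consider a configuration, and let $J$ be the set of its steps that are not copies. Its mass under $\bigotimes_G\nu_G$ is zero if $J$ meets some group twice. Otherwise the mass is $\pm\prod_{i\in J}\gamma_i$, because the $\gamma_i$ sum to $1$ in each group. Its mass under $B$ is at least $b\prod_{i\in J}(\eta_i/2)$. Hence $B^*\ge0$. For $J=\emptyset$ the mass under $B^*$ is $b-b=0$.

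Finally, any set $K$ of at most $q$ steps misses some group $G$. Reading one potential outcome at each step of $G$ sends $\nu_G$ to zero. The variables in the definition of order $q$ therefore have the same joint distribution under $B^*$ as under $B$. So $B^*$ is a law, is independent of order $q$, and has $\pc=0$.

\paragraph{Part (ii).}
We use the standard inclusion--exclusion estimate for limited independence (see Even et al.\ 1998). Suppose that events $G_i$ are $j$-wise independent, with $j\ge1$ and $\Pr(G_i)=g_i\le\eta_i$. By Bonferroni's inequalities, $\Pr(\text{no }G_i)$ and $\prod(1-g_i)$ both lie between the same two truncations of the inclusion--exclusion series, of orders $j-1$ and $j$. These differ by at most $(\sum g_i)^j/j!$. Thus
\begin{equation}
\label{eq:sieve}
\Pr(\text{no }G_i)\ge\prod(1-\eta_i)-\frac{(\sum\eta_i)^j}{j!}.
\end{equation}

Let $A$ be the event that $F_i(0)=1$ for all $i$, in the notation of the proof of Theorem~\ref{thm:set}. It has probability $\prod u_i$, and a copy at step $i$ implies $F_i(0)=1$. Let $G_i$ be the event that step $i$ is not a copy. Under independence of order $q$, the $G_i$ are $q$-wise independent given $A$. Since a copy has probability at least $\tau_i$, we have $\Pr(G_i\mid A)\le1-\tau_i/u_i=\eta_i$. Now $\pc=\ub\times\Pr(\text{no }G_i\mid A)$, and \eqref{eq:sieve} gives the result.

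\paragraph{Part (iii).}
Let $H=\{i:\eta_i>1/2\}$ and $S'=\sum_{i\notin H}\eta_i$. Then $|H|\le2(S-S')\le q/2$, so $j:=q-|H|$ satisfies $j\ge1$ and $j\ge4S'$.

Condition on $A$ and on every step in $H$ being a copy. This event has probability at least $\prod_{i\in H}\tau_i\prod_{i\notin H}u_i>0$. Given it, the events $G_i$ with $i\notin H$ are $j$-wise independent, with probabilities at most $\eta_i$. Since $1-z\ge4^{-z}$ on $[0,\half]$, the product in \eqref{eq:sieve} is at least $4^{-S'}$. The error term satisfies
\[
\frac{(S')^j}{j!}\le\Bigl(\frac{eS'}{j}\Bigr)^j\le\Bigl(\frac e4\Bigr)^j<4^{-j/4}\le4^{-S'}.
\]
So $\pc$ is bounded below by a positive number that does not depend on the law. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Collier, D. 2011. Understanding process tracing. \emph{PS: Political Science \& Politics} 44, 823--830.
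\item Dawid, P., M. Humphreys and M. Musio. 2019. Bounding causes of effects with mediators. arXiv:1907.00399. Our citations follow this version. Published in \emph{Sociological Methods \& Research} 53 (2024), 28--56.
\item Dawid, A. P., R. Murtas and M. Musio. 2016. Bounding the probability of causation in mediation analysis. In \emph{Topics on Methodological and Applied Statistical Inference}. Springer. arXiv:1411.2636.
\item Demuru, G., M. Musio and A. P. Dawid. 2026. Bounding the probability of causation for general outcomes, with covariates and mediators. arXiv:2612.13511.
\item Even, G., O. Goldreich, M. Luby, N. Nisan and B. Veli\v{c}kovi\'c. 1998. Efficient approximation of product distributions. \emph{Random Structures \& Algorithms} 13, 1--16.
\item Mueller, S., A. Li and J. Pearl. 2022. Causes of effects: learning individual responses from population data. \emph{Proceedings of IJCAI-22}, 2712--2718.
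\item Ore, O. 1955. Graphs and matching theorems. \emph{Duke Mathematical Journal} 22, 625--639.
\item Pearl, J. 2001. Direct and indirect effects. \emph{Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence}, 411--420.
\item Richardson, T. S. and J. M. Robins. 2013. Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.
\item Robins, J. M. 1986. A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.
\item Robins, J. M. and T. S. Richardson. 2010. Alternative graphical causal models and the identification of direct effects. In \emph{Causality and Psychopathology}. Oxford University Press.
\item Seidenfeld, T. and L. Wasserman. 1993. Dilation for sets of probabilities. \emph{Annals of Statistics} 21, 1139--1154.
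\item Tian, J. and J. Pearl. 2000. Probabilities of causation: bounds and identification. \emph{Annals of Mathematics and Artificial Intelligence} 28, 287--313.
\item Xie, Y. and A. Li. 2026. Bounding probabilities of causation with partial causal diagrams. arXiv:2602.14503.
\item Zhou, L. and X. Sun. 2026. Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.
\end{list}

\end{document}
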